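\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\code}{\mathfrak{C}}
\newcommand{\Popt}{P^{Q,\mathrm{avg},\mathrm{opt}}_{n,m}}

\title{A Short Proof of the Square-Root Bound for Binary $(n,n-1)$ and
$(n,n-2)$ Quantum Random Access Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a binary $(n,m)$ quantum random access code (QRAC), $n$ uniform bits are
stored in $m$ qubits, and one of them, chosen uniformly, is later requested.
Tan and Jafar proved that for $m\in\{n-1,n-2\}$, $m\ge1$, the average success
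probability is at most $\frac12+\frac12\sqrt{m/n}$, a value attained by known
constructions. Their argument combines several results on state
discrimination and the pretty good measurement. We give a short,
self-contained proof of this upper bound that needs none of those results and
treats both values of $m$ together. It rests on a matrix version of
Blichfeldt's sphere-packing inequality, which follows from expanding two sums
of squares.
\end{abstract}

\section{Introduction}

A memory of $m$ qubits yields at most $m$ bits of classical
information~\cite{Holevo}, but a reader who wants only one bit of a longer
string is free to choose which measurement to make. Quantum random access
codes (QRACs)~\cite{ANTV} quantify the value of this freedom. An $(n,m)$ QRAC
stores an $n$-bit string in $m$ qubits and provides a measurement for each
bit. We take $0<m<n$ throughout, and write $\Popt$ for the largest achievable
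success probability, averaged over strings and positions.

Upper bounds on this probability are used in the study of locally decodable
codes~\cite{KdW}, semi-device-independent cryptography~\cite{PB}, and
self-testing~\cite{FK}. Few such bounds are exactly tight, so it is worth
understanding the tight ones by elementary means.

\subsection{Prior work and problem status}

The square-root bound is the inequality
\begin{equation}
\Popt\le\frac12+\frac12\sqrt{\frac mn}.
\label{eq:sqrt}
\end{equation}
It holds for $m\le2$~\cite{MS}, but fails for some $(n,m)$, even for classical
codes~\cite{Liu}. Codes attaining its right-hand side were constructed by
Suzuki~\cite{Suzuki} for $m=n-1$ and by Akibue et al.~\cite{Akibue} for
$m=n-2$. Tan and Jafar~\cite{TJ} showed that these codes are optimal by
proving \eqref{eq:sqrt} in both cases.

The proof in \cite{TJ} decodes the whole string with the pretty good
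measurement (PGM), and estimates the expected number of wrong bits in two
ways. The upper estimate uses Lin and de Wolf's description of the marginals
of the PGM~\cite{LdW} and an inequality of Renes~\cite{Renes}. The lower
estimate uses Nayak's bound on decoding a whole string~\cite{Nayak}. For
$m=n-2$, two more lemmas show that the PGM channel is positive semidefinite,
and hence that an odd number of errors has probability at most $1/2$. Suzuki's
subsequent rigidity paper~\cite{SuzukiRigidity} rederives the case $m=n-1$,
also through the PGM, and includes a direct proof of the inequality of Renes
in the form needed there.

\subsection{Main results and proof idea}

We reprove the theorem of Tan and Jafar in full: \eqref{eq:sqrt} holds for
$m\in\{n-1,n-2\}$, with mixed states and general measurements allowed. Only
the proof is new. It introduces no auxiliary measurement, takes no inverse or
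fractional power of a matrix, and quotes nothing beyond basic linear algebra.

Let $\beta$ be the average bias of a code. We view its $n$ decoding
observables, multiplied by $\beta$, as the coordinates of one matrix-valued
point, and define a squared distance $\mu_x$ from this point to each vertex
$x$ of the cube $\cube$. Expanding a square shows that the average of $\mu_x$
is at most $n(1-\beta^2)$. On the other hand, a point whose coordinates are
$d\times d$ matrices cannot be close to many more than $d$ well-separated
vertices. Applied to the whole cube if $m=n-1$, and to each parity class if
$m=n-2$, this principle shows that the average of $\mu_x$ is at least $n-m$.
Hence $\beta^2\le m/n$.

Several ingredients have earlier sources. The plan of estimating a distortion
from both sides, and the recognition that parity governs the case $m=n-2$, come
from \cite{TJ}. Here parity serves only to split the set of inputs. Bounding a
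QRAC through extreme eigenvalues of operators built from its decoders is
standard; see, for example,~\cite{FMT}. The quantity $\sqrt{\mu_x}$ is the
quadratic pseudospectrum of Cerjan, Loring and Vides~\cite{CLV}. Our packing
inequality, Lemma~\ref{lem:packing}, reduces for $d=1$ to the inequality behind
Blichfeldt's bound on the density of sphere packings~\cite{Blichfeldt}. Its
proof combines his polarization argument with the trace argument of the Welch
bound~\cite{Welch}. We are not aware of an earlier statement of the matrix
version. A related tradeoff between minimum distance and quantum decoding,
based on the PGM, is used by Alrabiah and Guruswami~\cite{AG} to bound the
rates of binary codes.

\section{QRACs and Squared Distances}

\subsection{Average-case QRAC model}

We write bits as signs. A binary $(n,m)$ QRAC $\code$ consists of density
matrices $\rho_x$, $x\in\cube$, on a Hilbert space of dimension $d\le2^m$,
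together with a two-outcome POVM $\{M_{+1|i},M_{-1|i}\}$ for each
$i\in\{1,\dots,n\}$. With $\E_x$ denoting the uniform average over $\cube$, its
average success probability is
\[
P^{\code}:=\frac1n\sum_{i=1}^n\E_x\Tr(\rho_xM_{x_i|i}),
\]
and $\Popt$ is the maximum of $P^{\code}$ over all such codes.

The decoding observables $A_i:=M_{+1|i}-M_{-1|i}$ are Hermitian and satisfy
$A_i^2\preceq I$. Since $M_{x_i|i}=(I+x_iA_i)/2$, the average bias is
\begin{equation}
\beta:=2P^{\code}-1=\frac1n\sum_{i=1}^n\E_x\bigl[x_i\Tr(\rho_xA_i)\bigr].
\label{eq:bias}
\end{equation}

\subsection{Squared distance to a tuple of matrices}

Given Hermitian $d\times d$ matrices $B_1,\dots,B_n$ and a point $x\in\R^n$,
define
\begin{equation}
W_x:=\sum_{i=1}^n(x_iI-B_i)^2,
\qquad
\mu_x:=\lambda_{\min}(W_x).
\label{eq:W}
\end{equation}
For $d=1$, $\mu_x$ is the squared Euclidean distance from $x$ to
$(B_1,\dots,B_n)$. For any $d$, the matrices $x_iI-B_i$ and $y_iI-B_i$ commute
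and differ by $(x_i-y_i)I$. The identity $2ab=a^2+b^2-(a-b)^2$ therefore
applies to them, and summing over $i$ gives
\begin{equation}
2\sum_{i=1}^n(x_iI-B_i)(y_iI-B_i)=W_x+W_y-\|x-y\|^2I,
\label{eq:polar}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The $B_i$ need not commute with one
another.

\section{Main Results}

The proof uses two lemmas. The first says that a code with large bias is close
to the vertices of the cube on average.

\begin{lemma}
\label{lem:close}
For any QRAC $\code$, the choice $B_i=\beta A_i$ in \eqref{eq:W} gives
$\E_x\,\mu_x\le n(1-\beta^2)$.
\end{lemma}

\begin{proof}
Since $\rho_x$ is a state, $x_i^2=1$, and $A_i^2\preceq I$,
\[
\mu_x\le\Tr(\rho_xW_x)
\le n-2\beta\sum_{i=1}^nx_i\Tr(\rho_xA_i)+n\beta^2 .
\]
By \eqref{eq:bias}, the right-hand side has average $n-2n\beta^2+n\beta^2$.
\end{proof}

The second lemma limits how close any tuple of matrices can be to a separated
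set of points.

\begin{lemma}
\label{lem:packing}
Let $B_1,\dots,B_n$ be Hermitian $d\times d$ matrices, let $t>0$, and let
$S\subset\R^n$ be a finite set with $\|x-y\|^2\ge2t$ for all distinct
$x,y\in S$. Then
\begin{equation}
\sum_{x\in S}(t-\mu_x)\le td.
\label{eq:packing}
\end{equation}
\end{lemma}

\begin{proof}
Put $f_x:=t-\mu_x$. Deleting the points with $f_x\le0$ cannot decrease the sum,
so assume $f_x>0$ on $S$. For $x,y\in S$, the separation hypothesis and the
AM--GM inequality give
\begin{equation}
\mu_x+\mu_y-\|x-y\|^2
=\bigl(2t-\|x-y\|^2\bigr)-(f_x+f_y)
\le2t\,\delta_{xy}-2\sqrt{f_xf_y},
\label{eq:pair}
\end{equation}
where $\delta_{xy}$ is the Kronecker delta. Let $\Pi_x$ be the rank-one
orthogonal projector onto an eigenvector of $W_x$ with eigenvalue $\mu_x$, and
set
\[
F:=\sum_{x\in S}f_x\Pi_x,
\qquad
G_i:=\sum_{x\in S}\sqrt{f_x}\,(x_iI-B_i)\Pi_x .
\]
Then
\begin{align}
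0\le2\sum_{i=1}^n\Tr(G_i^\dagger G_i)
&=\sum_{x,y\in S}\sqrt{f_xf_y}\,
  \Tr\bigl[\Pi_x\bigl(W_x+W_y-\|x-y\|^2I\bigr)\Pi_y\bigr]
  \label{eq:s1}\\
&=\sum_{x,y\in S}\sqrt{f_xf_y}\,
  \bigl(\mu_x+\mu_y-\|x-y\|^2\bigr)\Tr(\Pi_x\Pi_y)
  \label{eq:s2}\\
&\le2t\Tr F-2\Tr(F^2).
  \label{eq:s3}
\end{align}
Step \eqref{eq:s1} is the identity \eqref{eq:polar}. Step \eqref{eq:s2} holds
because $\Pi_xW_x=\mu_x\Pi_x$ and $W_y\Pi_y=\mu_y\Pi_y$. Step \eqref{eq:s3}
applies \eqref{eq:pair} to each term, using $\Tr(\Pi_x\Pi_y)\ge0$ and
$\Tr(\Pi_x^2)=\Tr\Pi_x=1$.

Thus $\Tr(F^2)\le t\Tr F$. As $F$ is Hermitian,
\[
0\le\Tr\bigl[(F-tI)^2\bigr]=\Tr(F^2)-2t\Tr F+t^2d\le t\,(td-\Tr F).
\]
This proves \eqref{eq:packing}, since $\Tr F=\sum_{x\in S}f_x$.
\end{proof}

Comparing the two lemmas gives the converse.

\begin{theorem}[Tan and Jafar~\cite{TJ}]
\label{thm:main}
If $m\in\{n-1,n-2\}$ and $m\ge1$, then every binary $(n,m)$ QRAC $\code$
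satisfies
\[
P^{\code}\le\frac12+\frac12\sqrt{\frac mn}.
\]
\end{theorem}

\begin{proof}
Let $k:=n-m\in\{1,2\}$ and $B_i:=\beta A_i$. Partition $\cube$ into classes of
size $2^{m+1}$ in which distinct strings differ in at least $k$ positions. For
$k=1$ the whole cube is one such class, and for $k=2$ we take the two sets on
which $x_1x_2\cdots x_n$ is constant.

Each class $S$ has $|S|\ge2d$, and its distinct points satisfy
$\|x-y\|^2\ge4k$. Lemma~\ref{lem:packing} with $t=2k$ gives
\[
\sum_{x\in S}\mu_x\ge2k\,(|S|-d)\ge k\,|S|.
\]
Adding over the classes and applying Lemma~\ref{lem:close},
\[
n-m=k\le\E_x\,\mu_x\le n(1-\beta^2).
\]
Hence $2P^{\code}-1=\beta\le\sqrt{m/n}$.
\end{proof}

As in \cite{TJ}, the known constructions turn this bound into an equality.

\begin{corollary}
If $m\in\{n-1,n-2\}$ and $m\ge1$, then $\Popt=\frac12+\frac12\sqrt{m/n}$.
\end{corollary}

\begin{proof}
There are $(n,m)$ QRACs with average success probability
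$\frac12+\frac12\sqrt{m/n}$ for $m=n-1$~\cite{Suzuki} and for
$m=n-2$~\cite{Akibue}. By Theorem~\ref{thm:main}, no code does better.
\end{proof}

\section{Discussion}

The square-root bound for $m\in\{n-1,n-2\}$ follows from a single packing
inequality, applied to the decoding observables. The proof of
Theorem~\ref{thm:main} uses the restriction on $m$ only to find sets of
$2^{m+1}$ strings with minimum Hamming distance at least $k=n-m$.

Such sets meet the Singleton bound, and it is classical that for $m\ge1$ they
exist only when $k\le2$. Indeed, such a set projects bijectively onto its
first $m+1$ coordinates. Changing one of these coordinates must flip all the
remaining $k-1$, so changing two of them produces a string at distance exactly
$2$. This explains why the argument covers precisely these two families. We
make no claim about \eqref{eq:sqrt} for $m\le n-3$.

\end{document}
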